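# A Short Proof of the Regularity of Tensor Product Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Uschmajew proved that the factors of a locally best $L^2$ approximation of low rank are as regular, in the Sobolev sense, as the target function. The result covers canonical approximations whose prescribed rank does not exceed that of the target, and the minimal supporting subspaces of Tucker approximations. We give a shorter proof of both statements. A single variation shows that the approximation $g$ of $f$ satisfies $\|Ag\|\le\|Af\|$ for every bounded operator $A$ acting on one variable, and the theorem follows by letting $A$ be a truncated derivative. No formula for the factors is needed.

**Keywords** Tensor products · Canonical format · Tucker format · Sobolev regularity

**Mathematics Subject Classification** 15A69 · 41A46 · 49N60

## 1 Introduction

Let $N\ge 2$ and $\mathbb R^{\mathbf d}=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_N}$. Over the real or the complex numbers,
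$$L^2(\mathbb R^{\mathbf d})=L^2(\mathbb R^{d_1})\otimes\dots\otimes L^2(\mathbb R^{d_N}).$$
In particular, the elementary tensors $u^1\otimes\dots\otimes u^N$, that is, the products $u^1(x_1)\cdots u^N(x_N)$, span a dense subspace. We write $\|\cdot\|_0$ and $(\cdot,\cdot)_0$ for all $L^2$ norms and inner products.

Two standard ways of approximating a function $f\in L^2(\mathbb R^{\mathbf d})$ are to minimize $\|f-g\|_0$ over functions in the *canonical format*
$$g=\sum_{k=1}^r u_k^1\otimes\dots\otimes u_k^N \tag{1.1}$$
or in the *optimal subspace (Tucker) format*
$$g=\sum_{k_1=1}^{r_1}\cdots\sum_{k_N=1}^{r_N}\alpha_{k_1\dots k_N}\,u_{k_1}^1\otimes\dots\otimes u_{k_N}^N. \tag{1.2}$$
The first problem need not have a global solution [5], so one considers local minima.

Neither problem involves derivatives. Nevertheless, Uschmajew [11, Theorems 4.5 and 5.2] showed that the factors in direction $n$ lie in $H^s$ whenever $f$ has $s$ square integrable derivatives with respect to $x_n$. For (1.1) one assumes $r\le\operatorname{rank}f$. For (1.2) the claim concerns representations of $g$ of minimal size. These two theorems are proved below, under the same hypotheses, as Theorems 4.1 and 5.1.

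The proof in [11] first computes the factors. It solves a least squares problem by inverting a Gram matrix and obtains $u_k(x)=\int f(x,y)\bar w_k(y)\,dy$. A second step establishes the mapping properties of this integral operator, by expanding $f$ in a series of products. Later proofs of related statements, for Schmidt decompositions [4] and for minimal subspaces [1], also work with such contractions of $f$. Tyrtyshnikov [9] obtained a finite-dimensional counterpart on the preservation of linear constraints.

We omit both steps and compare $g$ with $f$ directly. The argument is the chain
$$\delta_k\|Au_k\|_0\le\|Ag\|_0\le\|Af\|_0, \tag{1.3}$$
where $u_k$ is a factor, $A$ is any bounded operator in its variable, and $\delta_k>0$ does not depend on $A$. The right inequality is Pythagoras' theorem, and the left one is the definition of the distance to a subspace. The complete proof consists of Sects. 2 and 3 and the two short paragraphs proving Theorems 4.1 and 5.1. The remaining parts show that the same idea removes a hypothesis from the result of [11] on regularized approximation and also gives classical differentiability.

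The ingredients have precedents. That operators in one variable produce tangent directions to low-rank sets is familiar from dynamical low-rank approximation, see, e.g., [3]. Draisma, Ottaviani and Tocino [6] use the skew-symmetric part of the resulting orthogonality relation, whereas we use the symmetric part. Stability of truncated singular value decompositions with respect to smoothness or sparsity is exploited by Hackbusch [8] and by Bachmayr and Dahmen [2]. Testing with truncated derivatives is a standard device of elliptic regularity theory. Finally, the two algebraic observations that give $\delta_k>0$ are those of [11, Lemmas 4.3 and 4.4], the first of which is taken there from [7]. We prove them again where they occur.

## 2 The Main Idea

Consider functions of two variables $x$ and $y$, each ranging over a Euclidean space. A bounded operator $A$ on the $L^2$ functions of $x$ acts on functions of $(x,y)$ as $A\otimes I$. We denote this operator by $A$ as well, so that $A(u\otimes v)=(Au)\otimes v$. A set $M$ of square integrable functions of $(x,y)$ is called *invariant in $x$* if every such $A$ maps $M$ into itself.

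**Lemma 2.1** *Let $M$ be invariant in $x$, and let $g$ be a local minimum of $\|f-\cdot\|_0$ on $M$. Then every bounded operator $A$ acting on $x$ satisfies*
$$\|Af\|_0^2=\|Ag\|_0^2+\|A(f-g)\|_0^2. \tag{2.1}$$

*Proof* For real $t$, the function $(I+tA^*A)g$ belongs to $M$. Hence the derivative of $\|f-g-tA^*Ag\|_0^2$ vanishes at $t=0$. This says $\operatorname{Re}(A(f-g),Ag)_0=0$, which is (2.1). □

To pass from $g$ to its factors, write
$$g=\sum_{k=1}^q u_k\otimes v_k,\qquad \delta_k=\operatorname{dist}\bigl(v_k,\operatorname{span}\{v_l: l\ne k\}\bigr), \tag{2.2}$$
with $q$ finite and all factors in $L^2$.

**Lemma 2.2** *Every bounded operator $A$ acting on $x$ satisfies $\delta_k\|Au_k\|_0\le\|Ag\|_0$. If $\delta_k=0$, then $g=\sum_{l\ne k}\tilde u_l\otimes v_l$ for suitable $\tilde u_l\in L^2$.*

*Proof* By the definition of $\delta_k$, we have $\delta_k|a_k|\le\|\sum_l a_lv_l\|_0$ for all scalars $a_l$. Put $a_l=(Au_l)(x)$, square, and integrate over $x$. If $\delta_k=0$, then $v_k=\sum_{l\ne k}\beta_lv_l$, and we take $\tilde u_l=u_l+\beta_lu_k$. □

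Together the two lemmas give (1.3).

## 3 Sobolev Regularity in One Direction

From now on a direction $n$ and a real number $s\ge0$ are fixed. We put $x=x_n$ and collect the other variables in $y$. With a hat denoting the unitary Fourier transform, let
$$\|u\|_s^2=\int(1+|\omega_n|^2)^s|\hat u(\omega_n)|^2\,d\omega_n,\qquad 
\|f\|_{s,n}^2=\int(1+|\omega_n|^2)^s|\hat f(\omega)|^2\,d\omega .$$
As in [11], $H^s(\mathbb R^{d_n})$ and $H^{s,n}(\mathbb R^{\mathbf d})$ consist of the $L^2$ functions for which the respective norm is finite.

**Lemma 3.1** *Let $f\in H^{s,n}(\mathbb R^{\mathbf d})$, and let $g$ be as in Lemma 2.1 and of the form (2.2). If $\delta_k>0$, then $u_k\in H^s(\mathbb R^{d_n})$ and*
$$\delta_k\|u_k\|_s\le\|g\|_{s,n}\le\|f\|_{s,n}. \tag{3.1}$$

*Proof* Let $A_R$ be the Fourier multiplier with symbol $\min\{(1+|\omega_n|^2)^{s/2},R\}$. It is bounded, and it preserves real functions because the symbol is real and even. Take $A=A_R$ in (1.3) and let $R\to\infty$. By Plancherel's theorem and monotone convergence, the three terms tend to those of (3.1). □

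## 4 Regularity of Canonical Approximations

### 4.1 Approximation of Bounded Rank

The *rank* of a function is the least number of terms in a representation (1.1). It is infinite if there is no finite representation. For finite $r$ we consider the problem
$$\|f-g\|_0=\min,\qquad \operatorname{rank}g\le r. \tag{4.1}$$
Local minima refer to the $L^2$ topology on the admissible set.

**Theorem 4.1** *Let $r\le\operatorname{rank}f$, and let $g$, written as in (1.1), be a local minimum of (4.1). If $f\in H^{s,n}(\mathbb R^{\mathbf d})$, then $u_1^n,\dots,u_r^n\in H^s(\mathbb R^{d_n})$.*

*Proof* An operator acting on $x_n$ maps elementary tensors to elementary tensors, so the admissible set is invariant in $x_n$. Apply Lemma 3.1 with $u_k=u_k^n$ and $v_k=\bigotimes_{m\ne n}u_k^m$. It remains to exclude $\delta_k=0$. In that case $\operatorname{rank}g<r$ by Lemma 2.2, so $g+th$ is admissible for every elementary tensor $h$ and every scalar $t$. Minimality makes $f-g$ orthogonal to all such $h$. Thus $f=g$ has rank less than $r$, contrary to the assumption. □

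For $g=f$, the theorem shows that if $f\in H^{s,n}(\mathbb R^{\mathbf d})$ has finite rank, then all factors in direction $n$ of any shortest representation of $f$ lie in $H^s$. This is [11, Corollary 4.9].

### 4.2 Norm Estimates

The bound $\|u_k^n\|_s\le\|f\|_{s,n}/\delta_k$ from (3.1) equals the one in [11, Lemma 4.1], since the function $w_k$ used there has norm $1/\delta_k$. The shorter proof therefore loses nothing quantitatively.

Letting $R\to\infty$ in (2.1) with $A=A_R$ gives, in addition,
$$\|f\|_{s,n}^2=\|g\|_{s,n}^2+\|f-g\|_{s,n}^2. \tag{4.2}$$
For the formats (1.1) and (1.2), this identity could also be derived from the solution formula in [11]. Here it holds for local minima on any set that is invariant in $x_n$. An example is the closure of the admissible set of (4.1).

### 4.3 Regularization

Write $T_k=u_k^1\otimes\dots\otimes u_k^N$ and $g=\sum_{k=1}^rT_k$. For $\lambda>0$, consider the functional
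$$\|f-g\|_0^2+\lambda\sum_{k=1}^r\|T_k\|_0^2 \tag{4.3}$$
as a function of the factors. Regularity of its local minima is proved in [11, Theorem 4.10] under the additional hypothesis $\operatorname{rank}g=r$, and it is asked there whether this hypothesis is needed. It is not.

**Theorem 4.2** *Let $r\le\operatorname{rank}f$ be finite and $f\in H^{s,n}(\mathbb R^{\mathbf d})$. At every local minimum of (4.3), the factors $u_1^n,\dots,u_r^n$ lie in $H^s(\mathbb R^{d_n})$, and*
$$\sum_{k=1}^r\|T_k\|_{s,n}^2\le\frac{1}{4\lambda}\|f\|_{s,n}^2 .$$

*Proof* Replace each $u_k^n$ by $(I+tA^*A)u_k^n$ and differentiate (4.3) at $t=0$. This yields
$$\lambda\sum_{k=1}^r\|AT_k\|_0^2=\operatorname{Re}(Af,Ag)_0-\|Ag\|_0^2\le\tfrac14\|Af\|_0^2 .$$
Taking $A=A_R$ and $R\to\infty$ proves the estimate. Hence $u_k^n\in H^s$ whenever $T_k\neq0$.

Suppose that $T_k=0$, say $u_k^m=0$. Let $h=\psi^1\otimes\dots\otimes\psi^N$, where $\psi^m$ is arbitrary and $\psi^j$ is sufficiently close to $u_k^j$ for $j\ne m$. Replacing $u_k^m$ by $t\psi^m$ and the other $u_k^j$ by $\psi^j$ changes (4.3) by $-2t\operatorname{Re}(f-g,h)_0+O(t^2)$. Therefore $\operatorname{Re}(f-g,h)_0=0$. By multilinearity this extends to all elementary tensors $h$. So $f=g$ has rank less than $r$, a contradiction. □

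## 5 Regularity of Tucker Approximations

The *$m$-rank* of $g$, denoted by $\operatorname{rank}_mg$, is the least number of terms in a representation $g=\sum_ku_k\otimes v_k$ in which $u_k$ depends on $x_m$ and $v_k$ on the other variables. If it is finite, the $u_k$ of a shortest representation span the *minimal supporting subspace* $U_m$ of $g$. For finite $r_1,\dots,r_N$, approximation in the format (1.2) is the problem
$$\|f-g\|_0=\min,\qquad\operatorname{rank}_mg\le r_m\quad(m=1,\dots,N). \tag{5.1}$$

**Theorem 5.1** *Let $g$ be a local minimum of (5.1), and put $q_m=\operatorname{rank}_mg$. If $f\in H^{s,n}(\mathbb R^{\mathbf d})$, then $U_n\subseteq H^s(\mathbb R^{d_n})$. In particular, in every representation (1.2) of $g$ with core of size $q_1\times\dots\times q_N$, all $u_{k_n}^n$ lie in $H^s(\mathbb R^{d_n})$.*

*Proof* In a representation defining an $m$-rank, an operator acting on $x_n$ acts either on the $u_k$ or on the $v_k$. It cannot increase the number of terms, so the admissible set is invariant in $x_n$. Take any representation (2.2) of $g$ with $x=x_n$ and $q=q_n$. Since $q_n$ is minimal, Lemma 2.2 gives $\delta_k>0$ for all $k$, and Lemma 3.1 applies. The last assertion follows by collecting the terms of (1.2) according to $k_n$. □

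*Remark 5.2* The choice $g=f$ gives [11, Corollary 5.6]. Problem (5.1) has a global minimum for every $f\in L^2(\mathbb R^{\mathbf d})$ [10]. If $f\in H^{s_n,n}(\mathbb R^{\mathbf d})$ for all $n$, the theorem shows that every such minimum can be represented with factors in the spaces $H^{s_n}$. This is [11, Corollary 5.8].

*Remark 5.3* The variation in Lemma 2.1 moves the factors continuously. Hence (1.3) and (4.2) also hold at local minima with respect to the parameters in (1.1) or (1.2). For $f\in H^{s,n}$, such a $g$ always lies in $H^{s,n}$. Its factors in direction $n$ lie in $H^s$ if $\operatorname{rank}g=r$ or $\operatorname{rank}_ng=r_n$, respectively.

## 6 Classical Derivatives

Other choices of $A$ in (1.3) give other kinds of regularity. Write $f_x=f(x,\cdot)$.

**Theorem 6.1** *In Theorem 4.1 or 5.1, replace the assumption $f\in H^{s,n}$ by the assumption that $x\mapsto f_x$ is a $C^m$ map into $L^2$, where $0\le m\le\infty$. Then each factor $u_k$ in direction $n$ considered there has a $C^m$ representative, and*
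$$\delta_k|D^\alpha u_k(x)|\le\|D_x^\alpha f_x\|_0\qquad\text{for all }x\text{ and }|\alpha|\le m. \tag{6.1}$$

*Proof* The proofs of (1.3) and of $\delta_k>0$ did not use any regularity of $f$. Fix a real test function $\phi$, a point $z$ and a unit vector $e\in L^2(\mathbb R^{d_n})$. For the operator $Au=(\phi*u)(z)\,e$, inequality (1.3) reads
$$\delta_k|(\phi*u_k)(z)|\le\Bigl\|\int\phi(z-x)f_x\,dx\Bigr\|_0 .$$
Let $\rho_\varepsilon$ be a standard mollifier, and take $\phi=D^\alpha(\rho_\varepsilon-\rho_\eta)$. Move the derivative onto $f_x$. Since $D_x^\alpha f_x$ is continuous, the right side tends to zero locally uniformly in $z$ as $\varepsilon,\eta\to0$. Thus $\rho_\varepsilon*u_k$ converges locally uniformly, together with its derivatives of order at most $m$. The limit is a $C^m$ representative of $u_k$. The choice $\phi=D^\alpha\rho_\varepsilon$ with $\varepsilon\to0$ now gives (6.1). □

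If $f$ is a compactly supported $C^m$ function or a Schwartz function, the hypothesis holds by dominated convergence. The right side of (6.1) then has compact support or decays rapidly, respectively. So the factors belong to the same class as $f$, as stated in [11, Theorem 6.5].

## 7 Conclusion

Both low-rank formats are preserved by operators acting on a single variable. This fact alone forces a locally best approximation to be at least as regular as its target in each variable. The factors inherit this regularity as soon as no term of the representation can be absorbed into the others.
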